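\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Equipartition, Occam's Razor and the Low-Temperature Expansion
of the Bayesian Posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balasubramanian's series for the log posterior probability of a model
family is derived, to all orders in the inverse sample size, by
iterating one integration by parts. The idea is to freeze the data,
vary the temperature, and expand the mean energy instead of the
partition function. Every coefficient is then an iterate of a single
explicit linear operator evaluated at the maximum likelihood point,
and the next iterate bounds the error uniformly in the data. The proof
needs no Morse lemma, no expansion of the integrand, no Gaussian
moments and no cumulants. The true distribution need not belong to the
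family. Finally, we obtain the series for the {\it razor} of the model
and show that it is the termwise limit of the series for the posterior.
\end{abstract}

\section{Introduction}

Anyone who learns from a finite sample has to decide how complicated an
explanation the sample can support. Bayesian inference makes this
decision by integrating the likelihood over each candidate family of
distributions. For $N$ data points and $d$ parameters, the leading
behaviour of the integral contains the familiar penalty $(d/2)\ln N$
and a constant ``Occam factor'' (\cite{riss,clarke,mackay}).
Balasubramanian treated the integral as a partition function at
temperature $1/N$ and continued these terms to a complete series in
$1/N$. He also identified the termwise limit of the series as the
expansion of a deterministic quantity, the razor (\cite{bala}). This
is the result that we will prove.

The series is an instance of Laplace's method, for which there are two
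standard proofs. One rescales the parameters by $\sqrt N$, expands the
integrand about a Gaussian and integrates term by term
(\cite{bala,ktk,kat}). The other first makes the exponent quadratic by
the Morse lemma (\cite{wong,etingof}). Both expand the integral, and
the coefficients of its logarithm are then extracted as cumulants or
sums over connected diagrams (\cite{shun,etingof}). A recent proof
designed for growing dimension controls the logarithm by successive
polynomial changes of variables (\cite{katkat}).

The main contribution of this paper is a proof in which the existence
of the logarithmic series, its coefficients and its error bound all
come from one identity. We write down a linear operator $T$, independent
of the inverse temperature $\beta$, such that thermal averages near a
minimum at the origin obey
$\langle g\rangle=g(0)+\beta^{-1}\langle Tg\rangle$ up to an
exponentially small term. Iterating this identity on the energy $H$ and
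integrating over $\beta$ shows that the coefficient of $N^{-k}$ is
$-(T^{k+1}H)(0)/k$.

The ingredients have a history. Dividing by the gradient of the
exponent and integrating by parts is Bleistein's method in one variable
(\cite{bleistein}) and Brieskorn's reduction in singularity theory,
where it produces differential equations for exponential integrals
(\cite{brieskorn,malgrange}). The closest work is that of Crew and
Feldbrugge, who use those equations to compute saddlepoint series for
polynomial exponents (\cite{crew}), and that of Gwilliam and
Johnson-Freyd, who compute normalized averages by integration by parts
in formal power series (\cite{gjf}). Expanding averages first and
integrating them to get a free energy is also the strategy used for
random matrices (\cite{borot}), and the thermodynamic reading of
$(d/2)\ln N$ is discussed in~\cite{lamont}. What we add is the
observation that near a real nondegenerate minimum the reduction can be
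done by an explicit operator on differentiable functions. Positivity of
the thermal measure then bounds the remainder, so that the recursion is
itself a complete proof.

\section{Model Selection and Thermodynamics}

Let $E=\{e_1,\ldots,e_N\}$ be independent samples from a density $t$.
Let $A$ be a family of densities $\Pr(e|\Theta)$, with $\Theta$ in a
compact set $K\subset\mathbb R^d$.\footnote{A parameter manifold does
equally well, since we use only one chart. Derivatives are partial
derivatives in that chart, a reading that~\cite{bala} expressly allows.
They are the covariant derivatives of a flat connection in its affine
coordinates.} We do not assume that $t$ belongs to $A$.

\subsection{The Prior and the Partition Function}

Write $J(\Theta)$ for the Fisher information and suppose that
$V=\int_K\sqrt{\det J}\,d^d\Theta$ is finite and positive. Jeffreys'
prior is $w=\sqrt{\det J}/V$. Its choice is motivated in~\cite{bala} by
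counting distinguishable distributions. We take it as given, although
our argument works for any prior density that is smooth and positive
near the peak of the likelihood.

For a measurable energy function $L:K\to(-\infty,\infty]$ define
\begin{equation}
\Psi_L(\beta)=-\ln\int_K w(\Theta)\,e^{-\beta L(\Theta)}\,d^d\Theta .
\end{equation}
Two energies concern us: the empirical energy
$L_E(\Theta)=-N^{-1}\ln\Pr(E|\Theta)$ and the relative entropy
$D(\Theta)=D(t\|\Theta)$. With factors common to all families omitted,
the negative log posterior $\chi_E(A)$ and the razor $R_N(A)$ are given
by
\begin{equation}
\chi_E(A)=\Psi_{L_E}(N),\qquad -\ln R_N(A)=\Psi_D(N).
\end{equation}

\subsection{Connection With the Mean Energy}

In $\chi_E$ the number $N$ is both the sample size and the inverse
temperature. We separate these roles by holding $L$ fixed and letting
$\beta$ run from $N$ to infinity. The derivative $\Psi_L'(\beta)$ is the
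mean energy. It contains no logarithm, and it is an average in a
probability measure. It is therefore enough to expand this average and
to fix one constant of integration at zero temperature.

\section{Asymptotic Analysis or Repeated Equipartition}
\label{sec:asymp}

Fix an order $m\ge0$ and put $n=2m+5$. Let $\Theta_0$ minimize $L$, and
write $x=\Theta-\Theta_0$, $H=L-L(\Theta_0)$ and $u=\ln w$. Suppose
there are positive constants $r,M,a,\delta$ such that the ball
$B=\{|x|\le r\}$ lies in $K$ and:
\begin{itemize}
\item[(i)] $H$ and $u$ have norm at most $M$ in $C^n(B)$;
\item[(ii)] $\nabla H(0)=0$, and all eigenvalues of the Hessian
$\nabla^2H$ are at least $a$ on $B$;
\item[(iii)] $H\ge\delta$ at every point of $K$ with $|x|\ge r$.
\end{itemize}
Throughout the derivation $\beta\ge1$, and the constants in $O(\cdot)$
depend only on $d,m,r,M,a,\delta$.

These conditions follow from the assumptions of~\cite{bala}. There $L$
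and $J$ are smooth, the global minimum is interior and nondegenerate,
$J$ is positive definite at it, and all other local minima are higher
by at least some $b>0$. Conditions (i) and (ii) then hold on a small
ball, and they give $H\ge a|x|^2/2$ on that ball. The minimum of $H$
over $K\cap\{|x|\ge r\}$ is attained either on $\partial B$ or at
another local minimum. So (iii) holds with $\delta=\min(b,ar^2/2)$.

\paragraph{Restricting to the ball.}
Put
\[
Z(\beta)=\int_B w\,e^{-\beta H}d^dx,\qquad
\langle g\rangle=\frac1{Z(\beta)}\int_B g\,w\,e^{-\beta H}d^dx .
\]
By (i) we have $H\le\delta/2$ and $w\ge e^{-M}$ on a smaller ball whose
radius depends only on our constants. Hence
\begin{equation}
\label{eq:small}
e^{-\beta\delta}/Z(\beta)=O(e^{-\beta\delta/2}).
\end{equation}
By (iii) the integral of $we^{-\beta H}$ outside $B$ is at most
$e^{-\beta\delta}$, so
\begin{equation}
\label{eq:local}
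\Psi_L(\beta)=\beta L(\Theta_0)-\ln Z(\beta)+O(e^{-\beta\delta/2}).
\end{equation}

\paragraph{Integrating by parts.}
Let a bar denote the average along a ray,
$\overline f(x)=\int_0^1f(sx)\,ds$. For a function $g$ on $B$ define
\begin{equation}
\label{eq:T}
X_g=\bigl(\,\overline{\nabla^2H}\,\bigr)^{-1}\,\overline{\nabla g},
\qquad Tg=\dv X_g+\nabla u\cdot X_g .
\end{equation}
The matrix being inverted is symmetric with eigenvalues at least $a$.
Averaging along rays does not increase $C^j$ norms, so
$\|Tg\|_{C^{j-2}}=O(\|g\|_{C^j})$ for $2\le j\le n-1$.

The fundamental theorem of calculus gives
$\nabla H=\overline{\nabla^2H}\,x$ and
$g-g(0)=\overline{\nabla g}\cdot x$. Therefore
$X_g\cdot\nabla H=g-g(0)$, and
\[
\dv\bigl(we^{-\beta H}X_g\bigr)
=we^{-\beta H}\bigl[\,Tg-\beta\,(g-g(0))\,\bigr].
\]
Integrate over $B$ and divide by $\beta Z$. The flux through $\partial B$
is controlled by (iii) and Equation~\ref{eq:small}, and we obtain
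\begin{equation}
\label{eq:key}
\langle g\rangle=g(0)+\frac1\beta\langle Tg\rangle
+O\bigl(\|g\|_{C^1}\,e^{-\beta\delta/2}\bigr).
\end{equation}

Apply this in turn to $g=H,\,TH,\,\ldots,\,T^{m+1}H$, all of which have
$C^2$ norm $O(1)$. We have $H(0)=0$. Also $X_H=x/2+O(|x|^2)$, so
$(TH)(0)=d/2$. The mean energy is therefore
\begin{equation}
\label{eq:energy}
\langle H\rangle=\frac d{2\beta}
+\sum_{k=1}^m\frac{(T^{k+1}H)(0)}{\beta^{k+1}}
+\frac{\langle T^{m+2}H\rangle}{\beta^{m+2}}+O(e^{-\beta\delta/2}),
\end{equation}
where $|\langle T^{m+2}H\rangle|\le\sup_B|T^{m+2}H|=O(1)$.

\paragraph{Integrating over the temperature.}
Let $\Phi(\beta)=-\ln[\beta^{d/2}Z(\beta)]$, so that
$\Phi'=\langle H\rangle-d/(2\beta)$. To find $\Phi(\infty)$, substitute
$x=y/\sqrt\beta$. Dominated convergence, with the bound
$e^{M-a|y|^2/2}$, gives
\[
\lim_{\beta\to\infty}\beta^{d/2}Z(\beta)
=w(\Theta_0)\int_{\mathbb R^d}e^{-y\cdot\nabla^2H(0)y/2}\,d^dy
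=\frac{(2\pi)^{d/2}\,w(\Theta_0)}{\sqrt{\det\nabla^2L(\Theta_0)}} .
\]
No rate or uniformity is needed in this limit, because $L$ is held
fixed. Now insert Equation~\ref{eq:energy} into
$\Phi(N)=\Phi(\infty)-\int_N^\infty\Phi'\,d\beta$ and use
Equation~\ref{eq:local}. This completes the proof of the following.

\medskip\noindent{\bf Theorem 1.}
{\it Under conditions (i)--(iii), for every $N\ge1$,}
\begin{align}
\Psi_L(N)={}&NL(\Theta_0)+\frac d2\ln N
-\frac12\ln\frac{\det J(\Theta_0)}{\det\nabla^2L(\Theta_0)}
-\ln\frac{(2\pi)^{d/2}}V\nonumber\\
&+\sum_{k=1}^m\frac{c_k}{N^k}+O\Bigl(\frac1{N^{m+1}}\Bigr),
\qquad c_k=-\frac{(T^{k+1}H)(0)}k .
\label{eq:main}
\end{align}
{\it The implied constant depends only on $d,m,r,M,a,\delta$. In
particular, $L$ may depend on $N$ and on the data.}

\subsection{Meaning of the Terms}
\label{sec:meaning}

Taking $L=L_E$ and $\Theta_0=\hat\Theta$, the maximum likelihood point,
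gives the series for $\chi_E(A)$. Its first four terms are the measures
of accuracy, dimension, robustness and model volume found
in~\cite{bala}. The penalty $(d/2)\ln N$ is the integral of the
equipartition energy $d/(2\beta)$, and each $c_k$ comes from one
correction to equipartition.

The coefficients are local. Indeed,
$\partial^\alpha\overline f(0)=\partial^\alpha f(0)/(|\alpha|+1)$, and
$\partial(S^{-1})=-S^{-1}(\partial S)S^{-1}$ for a matrix function $S$.
By Equation~\ref{eq:T}, $c_k$ is therefore a universal polynomial in
the entries of $\nabla^2L(\Theta_0)^{-1}$ and in the derivatives of $L$
and $\ln\det J$ at $\Theta_0$ of order at most $2k+3$.

To display the first one, let $\tilde I_{\mu_1\cdots\mu_j}$ and
$F_{\mu_1\cdots\mu_j}$ be the derivatives of $L_E$ and $\ln\det J$ at
$\hat\Theta$. Raise indices with the inverse of $\tilde I_{\mu\nu}$, sum
over repeated indices, and put $v_\mu=\tilde I_{\mu\nu}{}^\nu$. The
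differentiation in Appendix~\ref{sec:c1} gives
\begin{equation}
\label{eq:c1}
c_1=\tfrac18\tilde I_{\mu\nu}{}^{\mu\nu}-\tfrac14F_\mu{}^\mu
-\tfrac18v_\mu v^\mu-\tfrac1{12}\tilde I_{\mu\nu\rho}\tilde I^{\mu\nu\rho}
-\tfrac18F_\mu F^\mu+\tfrac14F_\mu v^\mu .
\end{equation}
These are the contractions in Equation~11 of~\cite{bala}, where most of
the sums over pairings are abbreviated by dots. The numerical weights
printed there for the terms containing $F$ should be replaced by those
above. In particular, the weight of $F_\mu{}^\mu$ is $-1/4$ rather than
$-1/2$.

A coin provides a check. Let heads have probability $(1+x)/2$, and
suppose that exactly half of the $N$ tosses are heads. Then
$H=-\frac12\ln(1-x^2)$ and $J=(1-x^2)^{-1}$, so
$c_1=\frac68-\frac24=\frac14$. The exact posterior agrees:
\[
e^{-\chi_E}=4^{-N}\binom N{N/2}
=2^{-N}\sqrt{\frac2{\pi N}}\,\Bigl(1-\frac1{4N}+O(N^{-2})\Bigr).
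\]

\subsection{Several Minima and Collective Coordinates}

The uniformity in Theorem~1 also justifies two extensions sketched
in~\cite{bala}. Suppose that, apart from a region where $H\ge\delta$,
the integral of $we^{-NH}$ can be written as
$\int d\nu(y)\int w_y\,e^{-NH_y}d^{d'}x$. Here $\nu$ is a fixed finite
nonzero measure, each $w_y$ is a probability density, and all pairs
$(H_y,w_y)$ satisfy (i)--(iii) in dimension $d'$ with the same
constants. Exponentiating the expansion for each $y$ and integrating
gives, with relative error $O(N^{-m-1})$,
\[
e^{-\Psi_L(N)}\simeq e^{-N\min L}\Bigl(\frac{2\pi}N\Bigr)^{d'/2}
\int\frac{w_y(0)\,d\nu(y)}{\sqrt{\det\nabla^2H_y(0)}}\,
\exp\Bigl[-\sum_{k=1}^m\frac{c_k(y)}{N^k}\Bigr].
\]
For finitely many global minima, $y$ labels the minima and $d'=d$. For
a manifold of minima, $y$ is the collective coordinate and $d'$ counts
the transverse directions. Minima on the boundary of $K$ lie outside
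the hypotheses of the series, both here and in~\cite{bala}.

\section{The Razor as a Large Sample Limit}
\label{sec:razor}

We now let the sample grow, under the statistical assumptions
of~\cite{bala}. The entropy $h(t)$ is finite, and $D$ attains a finite
minimum at a unique point $\Theta^*$ interior to $K$. The densities
$\Pr(e|\Theta)$ are continuous in $\Theta$. On a neighbourhood of
$\Theta^*$, the functions $\ell(e,\Theta)=-\ln\Pr(e|\Theta)$ are smooth,
and $J$ is smooth and positive definite. The estimator $\hat\Theta$
converges to $\Theta^*$ in probability. Finally, $\ell$ and each of its
derivatives, as families indexed by $e$, are equicontinuous at
$\Theta^*$. We will see that $\nabla^2D(\Theta^*)$ exists. We take it to
be positive definite, as the determinant in the series requires.

Let $\omega(s)$ be the supremum of
$|\partial^\alpha\ell(e,\Theta)-\partial^\alpha\ell(e,\Theta^*)|$ over
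all $e$, all $|\alpha|\le n$ and all $|\Theta-\Theta^*|\le s$.
Equicontinuity says that $\omega(s)\to0$ as $s\to0$. Fix a small $\rho$
with $\omega(\rho)\le1$. For $1\le|\alpha|\le n$, the mean value theorem
on a coordinate segment of length $\rho$ starting at $\Theta^*$ gives a
point where $|\partial^\alpha\ell|\le1/\rho$. Hence, for every $e$,
\begin{equation}
\label{eq:bounded}
|\partial^\alpha\ell(e,\Theta)|\le2+1/\rho
\qquad(1\le|\alpha|\le n,\ |\Theta-\Theta^*|\le\rho).
\end{equation}
So $D+h(t)=E_t[\ell]$ is $C^n$ on this ball and may be differentiated
under the expectation. The law of large numbers, applied at the single
point $\Theta^*$, now gives
\begin{equation}
\label{eq:lln}
\bigl|\partial^\alpha L_E(\Theta)-\partial^\alpha(D+h(t))(\Theta^*)\bigr|
\le\omega(|\Theta-\Theta^*|)+\eta_N\qquad(|\alpha|\le n)
\end{equation}
on the ball, where $\eta_N$ does not depend on $\Theta$ and tends to
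zero in probability. The same bound holds with $D+h(t)$ in place of
$L_E$ and $\eta_N=0$. Setting $\Theta=\hat\Theta$ shows that the
derivatives of $L_E$ at $\hat\Theta$ converge in probability to those of
$D+h(t)$ at $\Theta^*$. By the polynomial form found in
Section~\ref{sec:meaning}, the coefficients $c_k$ converge as well.

It remains to verify (i)--(iii) with constants independent of $N$. Let
$2a$ be the least eigenvalue of $\nabla^2D(\Theta^*)$, and choose
$r<\rho/2$ with $d\,\omega(2r)\le a/2$.
Equations~\ref{eq:bounded} and~\ref{eq:lln} give (i) and (ii) for $D$
around $\Theta^*$. They also give (i) and (ii) for $L_E$ around
$\hat\Theta$ whenever $|\hat\Theta-\Theta^*|\le r$ and
$d\,\eta_N\le a/2$, an event whose probability tends to one.

For $L_E$, condition (iii) follows from the gap $b$ between local minima,
as in Section~\ref{sec:asymp}. For $D$ it is automatic. With
$p=\Pr(\cdot|\Theta)$, the function $D$ is the integral of the
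nonnegative quantity $t\ln(t/p)-t+p$, so it is lower semicontinuous by
Fatou's lemma. It therefore attains its minimum on
$K\cap\{|\Theta-\Theta^*|\ge r\}$, and this minimum exceeds
$D(\Theta^*)$. Theorem~1 now yields the following.

\medskip\noindent{\bf Theorem 2.}
{\it Under the assumptions of this section, $-\ln R_N(A)$ has the
expansion in Equation~\ref{eq:main} to every order, with $L=D$ and
$\Theta_0=\Theta^*$. The coefficients of the series for
$\chi_E(A)-Nh(t)$ converge in probability to those of this expansion.
Suppose also that, with probability tending to one, all other local
minima of $L_E$ exceed $L_E(\hat\Theta)$ by at least a fixed $b>0$. Then
for each $m$ there is a constant $C$ such that, with probability
tending to one, the error in Equation~\ref{eq:main} for $\chi_E(A)$ is
at most $CN^{-m-1}$.}

\medskip
This is the precise sense in which the limiting series resums to the
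razor (Equations~12 and~13 of~\cite{bala}). Under the gap assumption it
follows in particular that
$N^{-1}[\chi_E(A)-Nh(t)+\ln R_N(A)]\to0$ in probability.

\section{Relation to Other Proofs and an Open Question}

A proof of the series has to establish that only integer powers of
$1/N$ occur, identify the coefficients of the logarithm, and bound the
error uniformly in the data. The standard proofs use separate arguments
for these tasks. The shortest form of the rescaling proof shows that a
truncated, rescaled integral is a smooth even function of $N^{-1/2}$.
It needs integrable bounds on the derivatives of the integrand to every
order, a parity argument, and then Gaussian moments and cumulants for
the coefficients. The Morse lemma proof must construct a change of
variables, control it uniformly in the data, and expand its Jacobian
before reaching the same moments and cumulants.

Here Equation~\ref{eq:key} does all three jobs. Each use of it produces
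one whole power of $1/\beta$ and one coefficient, and what is left over
is the average of a bounded function. The only integral over parameters
that we evaluate is the Gaussian normalization.

We use one derivative more than the usual $2m+4$, which is immaterial
for the smooth families of~\cite{bala}. We have also kept $d$ fixed, as
that paper does. It would be interesting to know whether bounds on the
iterates $T^kH$ can recover the sharp dependence on dimension
established in~\cite{katkat}.

\section{Conclusion}

We have derived the complete low-temperature series for the log
posterior of a model family, and for its razor, by expanding the mean
energy and integrating over the temperature. The dimensional penalty in
Occam's razor comes from equipartition. All the corrections in powers
of $1/N$, together with their error bounds, come from repeating the
integration by parts that proves equipartition.

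\appendix
\section{Computing the First Correction}
\label{sec:c1}

Theorems~1 and~2 do not depend on this appendix, which only writes
$c_1=-(T^2H)(0)$ in components. Equation~\ref{eq:T} is invariant under
linear changes of coordinates, so we may assume that $\nabla^2H(0)$ is
the identity. Let subscripts on $H$ denote derivatives at the origin,
and put
\[
P_{\mu\nu}=H_{\mu\nu\rho}x_\rho,\qquad
Q_{\mu\nu}=H_{\mu\nu\rho\sigma}x_\rho x_\sigma,\qquad
v_\mu=H_{\mu\nu\nu},
\]
together with $q=\nabla u(0)$ and $U=\nabla^2u(0)$. A bar divides a term
of degree $j$ by $j+1$, so
\[
\overline{\nabla^2H}=1+\tfrac12P+\tfrac16Q+O(|x|^3),\qquad
\overline{\nabla H}=(\tfrac12+\tfrac16P+\tfrac1{24}Q)\,x+O(|x|^4).
\]
For any $g\in C^3(B)$ it follows that
$X_g=(1-\frac12P)\nabla g(0)+\frac12\nabla^2g(0)\,x+O(|x|^2)$, and hence
\begin{equation}
\label{eq:T0}
(Tg)(0)=\tfrac12\Delta g(0)+(q-\tfrac12v)\cdot\nabla g(0).
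\end{equation}
This is Lindley's correction to a posterior mean (\cite{lindley}). For
$g=H$ we keep two more orders:
\[
X_H=\bigl[\tfrac12-\tfrac1{12}P+\tfrac1{24}(P^2-Q)\bigr]x+O(|x|^4).
\]
Using $\dv(Px)=2v\cdot x$, $\dv(Qx)=3\tr Q$ and
$\dv(P^2x)=v\cdot Px+2\tr P^2$, we find
\begin{align*}
TH={}&\tfrac d2+(\tfrac12q-\tfrac16v)\cdot x
+(\tfrac1{24}v-\tfrac1{12}q)\cdot Px\\
&+\tfrac1{12}\tr P^2-\tfrac18\tr Q+\tfrac12x\cdot Ux+O(|x|^3).
\end{align*}
Equation~\ref{eq:T0} with $g=TH$ then gives
\begin{align*}
(T^2H)(0)={}&(\tfrac1{24}v-\tfrac1{12}q)\cdot v
+\tfrac1{12}H_{\mu\nu\rho}H_{\mu\nu\rho}-\tfrac18H_{\mu\mu\nu\nu}
+\tfrac12\tr U\\
&+(q-\tfrac12v)\cdot(\tfrac12q-\tfrac16v)\\
={}&\tfrac18|v|^2+\tfrac1{12}H_{\mu\nu\rho}H_{\mu\nu\rho}
-\tfrac18H_{\mu\mu\nu\nu}+\tfrac12\tr U+\tfrac12|q|^2-\tfrac12q\cdot v .
\end{align*}
This agrees with the value obtained from cumulants in Equation~3.10
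of~\cite{katkat}. For Jeffreys' prior $q_\mu=F_\mu/2$ and
$U_{\mu\nu}=F_{\mu\nu}/2$, which gives Equation~\ref{eq:c1}.

\end{document}
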